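\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\conv}{conv}

\title{Toric codes of any fixed rate can have almost linear minimum distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Over a fixed field $\F_q$, toric codes whose rate is bounded away from zero have relative minimum distance tending to zero as the number $n$ of variables grows. We find the exponent of this decay: for every $q\geq4$ and every fixed rate in $(0,1)$, the best relative minimum distance is $\exp(-n^{1/2+o(1)})$. The main step is an explicit family of polytopes, for every $q\geq3$, whose codes have rate tending to $1$ and minimum distance equal to the block length to the power $1-o(1)$. We bound their distance by a new inequality of Schwartz--Zippel type, which we prove using tensor products of filtered vector spaces.
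\end{abstract}

\maketitle

\section{Introduction}

An integral convex polytope $P\subseteq[0,q-2]^n$ determines a linear code over $\F_q$: one evaluates the polynomials with exponents in $P$ at all points of the torus. These \emph{toric codes} go back to Hansen \cite{Han00}. They include Reed--Solomon codes, and they turn questions about error correction into questions about lattice polytopes.

Throughout, $q\geq3$ is a prime power, $N:=q-1$, $\T:=\F_q^\times$, and $[k]:=\{0,\dots,k-1\}$. Logarithms without a base are natural. We write $\delta(S)$ for the density of a set $S$ in its ambient set, and $\delta(f)$ for the density of $\{y\in\T^n\mid f(y)\neq0\}$ when $f$ is a polynomial. The code of $P$ has block length $N^n$. Its \emph{information rate} and \emph{relative minimum distance} are
\[
R(P):=\frac{|P\cap\Z^n|}{N^n},\qquad d(P):=\min\{\delta(f)\mid f\neq0\text{ has all its exponents in }P\}.
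\]

\begin{definition}
For $c\in(0,1)$, let $d_q(n,c)$ be the largest value of $d(P)$ over all integral convex polytopes $P\subseteq[0,q-2]^n$ with $R(P)\geq c$.
\end{definition}

Soprunov and Soprunova \cite{SS10} asked for families over a fixed field in which $n\to\infty$ while both parameters stay away from zero. Dolorfino, Horch, Jabbusch and Martinez \cite{DHJM} conjectured that none exist. Bell, Monahan, Satriano, Situ and Xie \cite{BMSSX} proved this, that is, they showed $d_q(n,c)\to0$. Their proof finds hypercubes of dimension about $\log_2n$ in any dense subset of $[N]^n$.

This leaves open the question behind that of \cite{SS10}: how good can toric codes be? A cube of logarithmic dimension accounts only for a decay by a power of $n$, whereas the known constructions decay exponentially. The best we are aware of is the hyperbolic code \cite{GH01} of the convex region $\prod_i(1-a_i/N)\geq\mathrm{const}$. For fixed $q$ and $c$, the footprint bound and the central limit theorem show that it gives
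\[
d_q(n,c)\geq (N!/N^N)^{n/N}e^{-O(\sqrt n)}.
\]
The resulting minimum distance is the block length raised to a fixed power smaller than $1$; for $q=4$ this power is $0.543\ldots$. The sharper estimates in terms of Minkowski length \cite{SS09,MSS} require $q$ to be large in terms of $P$, so they do not apply here.

Our main result shows that the truth lies strictly between the two kinds of decay.

\begin{theorem}\label{thm:main}
Fix $c\in(0,1)$. There are constants $C,\gamma>0$ such that the following hold for all sufficiently large $n$. The constants and the threshold for $n$ depend only on $c$.
\begin{enumerate}
\item For every $q\geq3$, we have $d_q(n,c)\geq\exp\big(-\sqrt n\,e^{C\sqrt{\log n}}\big)$.
\item For every $q\geq4$, we have $d_q(n,c)\leq\exp(-\gamma\sqrt n)$.
\end{enumerate}
In particular, uniformly in $q\geq4$,
\[
\lim_{n\to\infty}\frac{\log\log(1/d_q(n,c))}{\log n}=\frac12.
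\]
\end{theorem}

Part (1) is the main contribution. It says that toric codes of any fixed rate can have minimum distance $(N^n)^{1-o(1)}$. Part (2) shows that the exponent $\frac12$ in (1) is optimal for $q\geq4$. We do not close the gap $e^{C\sqrt{\log n}}$, and we do not claim (2) for $q=3$, where convexity is no restriction. When the rate approaches $1$ quickly, the gap disappears.

\begin{theorem}\label{thm:high-rate}
Fix $q\geq4$ and $\beta\in(0,1)$. As $n\to\infty$,
\[
d_q\big(n,1-e^{-n^\beta}\big)=\exp\big(-\Theta(n^{(1+\beta)/2})\big).
\]
\end{theorem}

The polytopes behind both theorems are explicit. We arrange the coordinates of a lattice point in an $h$-dimensional array and ask that the array have small discrepancy. By a \emph{product set} in $[L]^h$ we mean a set $T_1\times\dots\times T_h$ with $\varnothing\neq T_j\subseteq[L]$ for all $j$.

\begin{theorem}\label{thm:explicit}
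Let $q\geq3$, let $n,h\geq1$ be integers, and let $\epsilon\in(0,1)$. Put
\[
L:=\lceil n^{1/h}\rceil,\qquad s:=Lh+\log\frac4\epsilon,\qquad \Delta:=\Big\lceil\Big(1-\frac{\epsilon}{2n}\Big)N\Big\rceil-1,
\]
and index the coordinates of $\R^n$ by any $n$-element set $I\subseteq[L]^h$. Let $P$ be the convex hull of the points $a\in\{0,\dots,\Delta\}^I$ that satisfy
\begin{equation}\label{eq:slabs}
\Big|\sum_{i\in W\cap I}\Big(a_i-\frac\Delta2\Big)\Big|\leq\Delta\sqrt{\frac{s|W|}2}\qquad\text{for every product set }W\subseteq[L]^h.
\end{equation}
Then $R(P)\geq1-\epsilon$ and
\[
\log\frac1{d(P)}\leq3^h\sqrt{2sn}\,\min\Big\{\log N,\ \log\frac{2n}\epsilon\Big\}.
\]
\end{theorem}

\begin{remark}
Taking $\epsilon=1/n$ and $h=\lceil\sqrt{\log n}\rceil$ gives rate tending to $1$ and minimum distance $(N^n)^{1-o(1)}$. Suppose also that $q=4$ and $n\geq2$. Then $\Delta=2$, and $P-(1,\dots,1)$ is invariant under negation, which is multiplication by $2$ modulo $3$. The code spanned by the corresponding monomials is therefore stable under Frobenius, and so has a basis of binary words. This gives explicit binary abelian codes in $\F_2[(\Z/3)^n]$ with the same parameters. For comparison, the bound proved for the BiD codes of \cite{DNNK}, which lie in the same algebra, is about $(3^n)^{0.543}$ at constant rate.
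\end{remark}

Theorem \ref{thm:explicit} follows from a general inequality. For a nonzero polynomial $f$ and a set $W$ of variables, let $w_W(f)$ be the difference between the largest and the smallest total $W$-degree of a monomial of $f$. This is a width of the Newton polytope of $f$. Define weights on nonempty subsets of $[L]$, and on product sets, by
\[
\omega_L(T):=\frac1{|T|\binom L{|T|}},\qquad\omega(T_1\times\dots\times T_h):=\prod_{j=1}^h\omega_L(T_j).
\]

\begin{theorem}\label{thm:widths}
Let $1\leq\Delta\leq q-2$. Let $f$ be a nonzero polynomial over $\F_q$ in variables indexed by $[L]^h$, of degree at most $\Delta$ in each variable. Then
\[
\delta(f)\geq\Big(1-\frac\Delta N\Big)^{\Lambda(f)/\Delta},\qquad\text{where }\Lambda(f):=\sum_W\omega(W)\,w_W(f)
\]
and $W$ runs over the product sets in $[L]^h$.
\end{theorem}

The product sets containing a given variable have total weight $1$. Hence $\Lambda(f)\leq\Delta L^h$, and the theorem contains the DeMillo--Lipton--Zippel bound on the torus (see \cite{BCPS}). Equality holds for a product of polynomials in distinct single variables, each having $\Delta$ distinct roots in $\T$.

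What matters for us is that there are fewer than $2^{Lh}$ product sets. So few conditions can be imposed at once at almost no cost in rate. A direct induction on blocks of variables would choose a separate set in every block, and would need exponentially many conditions. To use the \emph{same} set in every block, we prove the inequality for subspaces of polynomials, with widths replaced by slopes of filtrations.

The tool that allows this is the tensor product theorem for multi-filtered vector spaces, due to Faltings and W\"ustholz \cite{FW94} in characteristic zero and to Faltings and Totaro \cite{Fal95,Tot96} in general; see also \cite{And11}. Lemma \ref{l:tensor} is a version of that theorem, and its proof follows the idea of Kempf's optimal filtration \cite{Kem78} used by those authors. Slopes of a different kind were introduced into coding theory in \cite{Ran}. Our averaging over a random order of the blocks is modelled on the coding lemma of Paturi, Pudl\'ak and Zane \cite{PPZ}. The cubes of dimension $\sqrt n$ behind Theorem \ref{thm:main}(2) are in the spirit of a theorem of Alon and Milman \cite{AM83}.

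We prove Theorem \ref{thm:widths} in Section \ref{sec:lower} and the upper bounds in Section \ref{sec:upper}. The remaining theorems are deduced in Section \ref{sec:proofs}.

\section{Lower bound for the weight of a polynomial}\label{sec:lower}

All vector spaces in this section are finite-dimensional over $\F_q$. A basis $(e_j)$ of $V$ and real \emph{weights} $(a_j)$ define a \emph{filtration} $F$, namely the family of subspaces $F^{\leq t}:=\operatorname{span}\{e_j\mid a_j\leq t\}$ for $t\in\R$. We define $F^{<t}$ similarly, and call the basis \emph{adapted} to $F$. We use two standard facts. First, any two filtrations of $V$ have a common adapted basis. Second, adding weights on a product basis defines a filtration $F\otimes F'$ of $V\otimes V'$ that does not depend on the adapted bases chosen.

The \emph{slope} of a nonzero subspace $U\subseteq V$ is
\[
\mu_F(U):=\frac1{\dim U}\sum_tt\,\dim\frac{U\cap F^{\leq t}}{U\cap F^{<t}}.
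\]
A set $J$ of indices is an \emph{information set} of $U$, in the basis $(e_j)$, if the coordinates indexed by $J$ give an isomorphism $U\to\F_q^J$. In any adapted basis we have
\begin{equation}\label{eq:greedy}
\mu_F(U)=\max_J\frac1{|J|}\sum_{j\in J}a_j,
\end{equation}
where $J$ runs over the information sets of $U$. Indeed, $J$ has at most $\dim U-\dim(U\cap F^{\leq t})$ elements of weight greater than $t$, and choosing $J$ greedily by decreasing weight gives equality for all $t$.

Our first lemma attaches ``marginals'' to a subspace of a tensor product. It is essential that they do not depend on the filtrations being tested.

\begin{lemma}\label{l:tensor}
Let $X\subseteq V_1\otimes\dots\otimes V_\ell$ be a nonzero subspace. There are random nonzero subspaces $U_i\subseteq V_i$ such that, for all filtrations $F_i$ of the $V_i$,
\[
\mu_{F_1\otimes\dots\otimes F_\ell}(X)\geq\sum_i\E\,\mu_{F_i}(U_i).
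\]
\end{lemma}

\begin{proof}
For a tuple $E=(E_i)$ of filtrations, write $\mu_E$ for the slope with respect to their tensor product. If $E_i$ has weights $(-\pi_{ij})_j$, put
\[
\Psi(E):=\mu_E(X)+\frac12\sum_{i,j}\pi_{ij}^2.
\]
Each $V_i$ has finitely many bases. For fixed bases, \eqref{eq:greedy} shows that $\Psi$ is continuous in the weights and tends to infinity with them. So we may fix a tuple $E$ that minimizes $\Psi$.

Given $F=(F_i)$, choose bases $(e_{ij})_j$ adapted to both $E_i$ and $F_i$, with weights $-\pi_{ij}$ and $a_{ij}$ respectively. For $\tau>0$, the tuple with weights $-\pi_{ij}+\tau a_{ij}$ gives $X$ slope at most $\mu_E(X)+\tau\mu_F(X)$, by \eqref{eq:greedy}. Using the minimality of $E$ and letting $\tau\to0$, we get
\begin{equation}\label{eq:first-order}
\mu_F(X)\geq\sum_{i,j}\pi_{ij}a_{ij}.
\end{equation}
In bases adapted to $E$, we may apply this with arbitrary weights $a_{ij}$. Taking one weight to be $-1$ and the rest $0$ gives $\pi_{ij}\geq0$. Taking all weights in the $i$th factor to be $1$, or all to be $-1$, and the rest $0$, gives $\sum_j\pi_{ij}=1$.

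It follows that $t\mapsto\dim E_i^{\leq-t}$ is a probability density on $(0,\infty)$. Let $U_i:=E_i^{\leq-t}$, with $t$ drawn from this density. This does not involve $F$. In the common bases above, $U_i$ is spanned by the $e_{ij}$ with $\pi_{ij}\geq t$, so
\[
\E\,\mu_{F_i}(U_i)=\int_0^\infty\sum_{j:\,\pi_{ij}\geq t}a_{ij}\,dt=\sum_j\pi_{ij}a_{ij}.
\]
The lemma now follows from \eqref{eq:first-order}.
\end{proof}

We next extend $w_W(f)$ and $\delta(f)$ to subspaces. For the rest of this section, fix $1\leq\Delta\leq N-1$ and put
\[
\kappa:=\frac1\Delta\log\frac N{N-\Delta}.
\]
For a finite set $I$ of variables, let $\cF_I$ be the space of functions $\T^I\to\F_q$. It has a \emph{point basis}, consisting of the indicator functions of points, and a \emph{monomial basis} $\{x^a\mid a\in[N]^I\}$. Both are product bases for $\cF_{I\sqcup I'}=\cF_I\otimes\cF_{I'}$. Let $V_I\subseteq\cF_I$ be spanned by the monomials with all $a_i\leq\Delta$.

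For $W\subseteq I$, let $\pm W$ denote the two filtrations that give $x^a$ the weight $\pm\sum_{i\in W}a_i$. For a probability distribution $p$ on a finite set $G$, let $D(p):=\log|G|-H(p)$, where $H$ is Shannon entropy. This is a convex function of $p$. If $p$ is a distribution on $\T^I$ and $K\subseteq I$, we write $p_K$ for its marginal on $\T^K$.

\begin{definition}
Let $U\subseteq\cF_I$ be a nonzero subspace. Its \emph{width} in the direction $W\subseteq I$ is
\[
w_W(U):=\mu_{+W}(U)+\mu_{-W}(U).
\]
Let $\cB(U)$ be the convex hull of the uniform distributions on the information sets of $U$ in the point basis. The \emph{deficit} of $U$, and its deficit on $K\subseteq I$, are
\[
D(U):=\min_{p\in\cB(U)}D(p),\qquad D_K(U):=\min_{p\in\cB(U)}D(p_K).
\]
We fix a distribution $p^U\in\cB(U)$ attaining the first minimum.
\end{definition}

A function $\lambda\colon\T^K\to\R$ defines a filtration of $\cF_I$ by giving the point $y$ the weight $\lambda(y_K)$. By \eqref{eq:greedy},
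\begin{equation}\label{eq:support}
\mu_\lambda(U)=\max_{p\in\cB(U)}\langle p_K,\lambda\rangle.
\end{equation}

If $U$ is spanned by one polynomial $f$, then $\cB(U)$ consists of all distributions on the set where $f\neq0$. Hence $D(U)=\log(1/\delta(f))$, and also $w_W(U)=w_W(f)$. Theorem \ref{thm:widths} is therefore the one-dimensional case of the following statement.

\begin{proposition}\label{prop:subspace}
Let $L\geq1$ and $h\geq0$. Every nonzero subspace $U\subseteq V_{[L]^h}$ satisfies
\[
D(U)\leq\kappa\sum_W\omega(W)\,w_W(U),
\]
where $W$ runs over the product sets in $[L]^h$.
\end{proposition}

We argue by induction on $h$. When $h=0$ there is one variable and one product set, which has weight $1$.

\begin{lemma}\label{l:one-variable}
If $|I|=1$ and $U\subseteq V_I$ is a nonzero subspace, then $D(U)\leq\kappa\,w_I(U)$.
\end{lemma}

\begin{proof}
Write $w:=w_I(U)$ and note that $w\leq\Delta$. Choose a basis $f_1,\dots,f_u$ of $U$ and an information set $J=\{y_1,\dots,y_u\}\subseteq\T$. The polynomial
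\[
g(z):=\det\big(f_i(zy_j)\big)_{i,j}\in\F_q[z]
\]
is nonzero, since $g(1)\neq0$. By the Cauchy--Binet formula, each exponent in $g$ is the sum of the elements of an information set of $U$ in the monomial basis. By \eqref{eq:greedy}, these exponents lie between $-u\mu_{-I}(U)$ and $u\mu_{+I}(U)$. So $g$ has at most $uw$ nonzero roots, counted with multiplicity. If the matrix has corank $r_t$ at $z=t\in\T$, then $g$ vanishes to order at least $r_t$ there. Hence $\sum_{t\in\T}r_t\leq uw$.

We now build a random information set. Call a set of points independent if the evaluations at them are linearly independent on $U$. Choose $t\in\T$ uniformly and keep $u-r_t$ independent points of $tJ$. Then add $r_t$ points one at a time, each uniform among the points that preserve independence. At each step there are at least $N-\Delta$ choices: some nonzero $f\in U$ vanishes at the points chosen so far, and any point where $f\neq0$ will do.

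Let $p\in\cB(U)$ be the law of a uniform element of the resulting set. Write $p=p'+p''$, according to whether that element was kept or added. Then $p'(y)\leq1/N$ for all $y$. The total mass of $p''$ is $\tau:=\sum_tr_t/(Nu)\leq w/N$, and $p''(y)\leq\tau/(N-\Delta)$ for all $y$. So the numbers $z_y:=Np(y)$ satisfy
\[
0\leq z_y\leq Z:=\frac N{N-\Delta},\qquad\sum_y(z_y-1)_+\leq N\tau\leq w.
\]
On $[0,Z]$ we have $z\log z\leq(z-1)_+\frac{Z\log Z}{Z-1}$, by convexity on $[1,Z]$. Since $\frac Z{Z-1}=\frac N\Delta$, we conclude that
\[
D(p)=\frac1N\sum_yz_y\log z_y\leq\frac{\log Z}{\Delta}\,w=\kappa w.\qedhere
\]
\end{proof}

The next lemma is a chain rule. For a single polynomial, it amounts to substituting random values for some of the variables.

\begin{lemma}\label{l:chain}
Let $I=K\sqcup K'$, and let $X\subseteq V_I$ be a nonzero subspace. There is a random nonzero subspace $X'\subseteq V_{K'}$ such that
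\[
D(X)\leq D_K(X)+\E\,D(X')\qquad\text{and}\qquad\E\,w_W(X')\leq w_W(X)\quad\text{for all }W\subseteq K'.
\]
\end{lemma}

\begin{proof}
For a linear order $\sigma$ on $\T^K$ and a point $y\in\T^K$, put
\[
X_{\sigma,y}:=\{f(y,\cdot)\mid f\in X,\ f(v,\cdot)=0\text{ for all }v<_\sigma y\}\subseteq V_{K'}.
\]
These are the successive quotients of a chain of subspaces of $X$. Hence $\rho_\sigma(y):=\dim X_{\sigma,y}/\dim X$ is a probability distribution on $\T^K$. Below we ignore the $y$ with $\rho_\sigma(y)=0$.

Fix either basis of $\cF_{K'}$, and take its product with the point basis of $\cF_K$. We claim:
\begin{quote}
$(*)$ if $J_y$ is an information set of $X_{\sigma,y}$ for each $y$, then $\bigcup_y\{y\}\times J_y$ is an information set of $X$.
\end{quote}
The union has size $\dim X$. If $0\neq f\in X$ and $y$ is the first point with $f(y,\cdot)\neq0$, then $f(y,\cdot)\in X_{\sigma,y}$, so it has a nonzero coordinate in $J_y$. This proves $(*)$.

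For $W\subseteq K'$, the product of the point basis of $\cF_K$ with the monomial basis of $\cF_{K'}$ is adapted to $\pm W$. So $(*)$ and \eqref{eq:greedy} give, for every $\sigma$,
\begin{equation}\label{eq:restrict}
\sum_y\rho_\sigma(y)\,w_W(X_{\sigma,y})\leq w_W(X).
\end{equation}

Now let $p\in\cB(X)$ attain $D_K(X)$. Given $\lambda\colon\T^K\to\R$, let $\sigma$ list the points in order of non-increasing $\lambda$. The definition of slope gives $\mu_\lambda(X)=\langle\rho_\sigma,\lambda\rangle$, so $\langle p_K,\lambda\rangle\leq\langle\rho_\sigma,\lambda\rangle$ by \eqref{eq:support}. As $\lambda$ is arbitrary, $p_K$ lies in the convex hull of the $\rho_\sigma$. Choose a random $\sigma$ with $\E\rho_\sigma=p_K$. Draw $Y$ from $\rho_\sigma$, put $X':=X_{\sigma,Y}$, and draw $Y'$ from $p^{X'}$. The assertion about widths follows from \eqref{eq:restrict}.

For fixed $\sigma$, choose for each $y$ a random information set $J_y$ of $X_{\sigma,y}$ in the point basis whose uniform element has law $p^{X_{\sigma,y}}$. A uniform element of $\bigcup_y\{y\}\times J_y$ then has the law of $(Y,Y')$ given $\sigma$. By $(*)$ and convexity, the law of $(Y,Y')$ lies in $\cB(X)$. Finally, $Y$ has law $p_K$ and $H(Y,Y')\geq H(Y)+H(Y'\mid Y,\sigma)$. This gives $D(X)\leq D(p_K)+\E\,D(X')$.
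\end{proof}

We now use Lemma \ref{l:tensor} to treat many blocks of variables with the same sets $W$.

\begin{lemma}\label{l:diagonal}
Suppose Proposition \ref{prop:subspace} holds for $I=[L]^h$. Let $A$ be a nonempty finite set, and let $X\subseteq V_{A\times I}$ be a nonzero subspace. Then
\[
\sum_{i\in A}D_{\{i\}\times I}(X)\leq\kappa\sum_W\omega(W)\,w_{A\times W}(X),
\]
where $W$ runs over the product sets in $I$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:tensor} to $X\subseteq\bigotimes_{i\in A}\cF_I$, obtaining random subspaces $U_i\subseteq\cF_I$. We test them against three kinds of filtration. In the first two tests, all factors other than the $i$th have all weights zero.

First, in the $i$th factor give weight $0$ to the monomials in $V_I$ and weight $1$ to the other monomials. Then $X$ has slope $0$, while $U_i$ has positive slope unless $U_i\subseteq V_I$. So $U_i\subseteq V_I$ with probability $1$.

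Second, use a function $\lambda\colon\T^I\to\R$ in the $i$th factor. By \eqref{eq:support},
\[
\max_{p\in\cB(X)}\langle p_{\{i\}\times I},\lambda\rangle\geq\E\,\mu_\lambda(U_i)\geq\langle\E\,p^{U_i},\lambda\rangle.
\]
This holds for all $\lambda$, so $\E\,p^{U_i}$ belongs to the compact convex set $\{p_{\{i\}\times I}\mid p\in\cB(X)\}$. By the convexity of $D$ and the hypothesis,
\[
D_{\{i\}\times I}(X)\leq\E\,D(U_i)\leq\kappa\sum_W\omega(W)\,\E\,w_W(U_i).
\]

Third, use $+W$ in every factor, and then $-W$ in every factor. Adding the two inequalities gives $\sum_i\E\,w_W(U_i)\leq w_{A\times W}(X)$. Summing the previous display over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:subspace}]
Lemma \ref{l:one-variable} is the case $h=0$. Assume the proposition for $I=[L]^h$. For a nonzero subspace $X\subseteq V_{A\times I}$ and $T\subseteq A$, put
\[
\Gamma_T(X):=\kappa\sum_W\omega(W)\,w_{T\times W}(X).
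\]
We show by induction on $\ell:=|A|$ that
\begin{equation}\label{eq:blocks}
D(X)\leq\sum_{\varnothing\neq T\subseteq A}\frac{\Gamma_T(X)}{|T|\binom\ell{|T|}}.
\end{equation}
For $A=[L]$, this is the proposition for $[L]^{h+1}$.

The case $\ell=1$ is our assumption. Let $\ell>1$ and $i\in A$. Apply Lemma \ref{l:chain} with $K=\{i\}\times I$, and apply \eqref{eq:blocks} to the resulting $X'$. We obtain
\[
D(X)\leq D_{\{i\}\times I}(X)+\sum_{\varnothing\neq T\subseteq A\setminus\{i\}}\frac{\Gamma_T(X)}{|T|\binom{\ell-1}{|T|}}.
\]
Now average over $i\in A$. By Lemma \ref{l:diagonal}, the first term contributes at most $\Gamma_A(X)/\ell$, which is the term $T=A$ of \eqref{eq:blocks}. A set $T$ of size $t<\ell$ receives the coefficient
\[
\frac{\ell-t}\ell\cdot\frac1{t\binom{\ell-1}t}=\frac1{t\binom\ell t}.
\]
This proves \eqref{eq:blocks}, and with it the proposition and Theorem \ref{thm:widths}.
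\end{proof}

\section{Upper bound for the minimum distance}\label{sec:upper}

Our goal in this section is the following bound.

\begin{proposition}\label{prop:upper}
Let $q\geq4$, and let $P\subseteq[0,q-2]^n$ be an integral convex polytope.
\begin{enumerate}
\item For each $c\in(0,1)$ there is $\gamma=\gamma(c)>0$ such that, if $R(P)\geq c$ and $n$ is large in terms of $c$, then $d(P)\leq\exp(-\gamma\sqrt n)$.
\item If $\beta\in(0,1)$, $R(P)\geq1-e^{-n^\beta}$, and $n$ is large in terms of $\beta$, then $d(P)\leq(2/3)^k$ with $k=\lfloor\frac12n^{(1+\beta)/2}\rfloor$.
\end{enumerate}
\end{proposition}

We look for boxes in $P$, starting with subsets $S\subseteq\{\pm1\}^m$. Call a set $J$ of coordinates \emph{full} for $S$ if $\conv(S)$ contains $[-1,1]^J\times\{z\}$ for some $z\in\{-1,0,1\}^{J^c}$. For $v\in\{\pm1\}^J$, let $S_v:=\{z\in\{\pm1\}^{J^c}\mid(v,z)\in S\}$. If $0\in\conv(S_v)$ for every $v$, then $J$ is full.

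For $g\colon\{\pm1\}^m\to\R$, we write $g(z)=\sum_T\hat g(T)z^T$ for the Fourier expansion and $g^{\leq2}$ for its part of degree at most $2$. The $L^2$ norm $\|\cdot\|$ is taken with respect to the uniform probability measure. Note that a uniformly random $k$-set of coordinates contains a given set $T$ with probability at most $(k/m)^{|T|}$.

\begin{lemma}\label{l:cubes}
Let $S\subseteq\{\pm1\}^m$.
\begin{enumerate}
\item For each $c\in(0,1)$ there is $\gamma_0=\gamma_0(c)>0$ such that, if $\delta(S)\geq c$ and $m$ is large in terms of $c$, then $S$ has a full set of size at least $\gamma_0\sqrt m$.
\item If $\delta(S)\geq1-\eta$, $k\leq m$, and $\eta e^{k^2/m}<\frac14$, then $S$ has a full set of size $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (2). Let $g:=1-1_S$. For every $J$ and $v$ we have $1-\delta(S_v)\leq\sum_{T\subseteq J}|\hat g(T)|$. By Cauchy--Schwarz, the average of the right side over all $k$-sets $J$ is at most
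\[
\sum_T|\hat g(T)|(k/m)^{|T|}\leq\sqrt\eta\,(1+k^2/m^2)^{m/2}<\frac12.
\]
So for some $J$, every $S_v$ has density greater than $\frac12$. Each $S_v$ then contains both $z$ and $-z$ for some $z$, and $J$ is full.

For (1), let $g:=1_S$, $\alpha:=\delta(S)$ and $\xi:=c^{3/2}/20$. Suppose that $\|g^{\leq2}-\alpha\|>\xi$ and $m\geq4$. Fix a random set $K$ of $\lfloor m/2\rfloor$ coordinates to random values. The density $\alpha'$ of $S$ on the resulting subcube satisfies
\[
\E\,\alpha'^2=\sum_T\hat g(T)^2\Pr[T\subseteq K]\geq\alpha^2+\xi^2/10.
\]
So we can pass to a subcube of at least half the dimension on which the squared density is larger by at least $\xi^2/10$. This can happen at most $10/\xi^2$ times, and a full set for a subcube is full for $S$. At the cost of a factor in $m$ depending only on $c$, we may therefore assume that $\alpha\geq c$ and $\|g^{\leq2}-\alpha\|\leq\xi$.

Put $k:=\lfloor\xi\sqrt m/4\rfloor$, and define $b_T\geq0$ by
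\[
b_T^2:=\sum_{T'\supseteq T,\ |T'\setminus T|\leq2}\hat g(T')^2.
\]
By Parseval's identity, $\sum_{|T|=j}b_T^2\leq\binom{j+2}2\leq3^j$. For a random $k$-set $J$, Cauchy--Schwarz now gives
\[
\E\sum_{\varnothing\neq T\subseteq J}b_T\leq\sum_{j\geq1}\Big(\frac km\Big)^j\binom mj^{1/2}3^{j/2}\leq\sum_{j\geq1}\Big(k\sqrt{3/m}\Big)^j\leq\xi.
\]
Fix a $J$ for which this sum is at most $\xi$. For $v\in\{\pm1\}^J$, the indicator function $g_v$ of $S_v$ satisfies
\[
g_v^{\leq2}(z)=\sum_{T\subseteq J}v^T\sum_{T''\subseteq J^c,\ |T''|\leq2}\hat g(T\cup T'')z^{T''}.
\]
The term $T=\varnothing$ is within $\xi$ of $\alpha$ in norm, and every other term has norm at most $b_T$. Hence $\|g_v^{\leq2}-\alpha\|\leq2\xi$ for all $v$.

Suppose that $0\notin\conv(S_v)$. Then some linear form $\phi(z)=\langle\theta,z\rangle$ with $|\theta|=1$ is nonnegative on $S_v$. Its first four moments on the cube are $0$, $1$, $0$ and at most $3$. Put $M:=\sqrt{6/\alpha}$ and $Q:=\phi^2-M\phi$. Then $Q$ has degree at most $2$, mean $1$, and $\|Q\|^2\leq3+M^2\leq9/\alpha$. Wherever $\phi\geq0$ we have $Q\leq\phi^4/M^2$, as one sees by treating $\phi\leq M$ and $\phi>M$ separately. Therefore
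\[
\frac\alpha2=\frac3{M^2}\geq\E[g_vQ]=\E[g_v^{\leq2}Q]\geq\alpha-\frac{6\xi}{\sqrt\alpha}.
\]
This gives $\alpha^{3/2}\leq12\xi<c^{3/2}$, a contradiction. So $J$ is full.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Put $u:=\lfloor(N+1)/4\rfloor$. Since $N\geq3$, we have $N/3\leq2u\leq2N/3$. Partition $[N]$ into the pairs $\{a,a+2u\}$ with $0\leq a<\min\{2u,N-2u\}$, together with singletons. The pairs cover at least two thirds of $[N]$.

Taking products partitions $[N]^n$ into cells of the form $b+u\{\pm1\}^K$, where $b\in\Z^n$ and $K$ is a set of coordinates. By Chebyshev's inequality, the cells with $|K|\geq n/2$ contain a proportion $1-O(1/n)$ of all points, uniformly in $N$. So for large $n$ there is a cell with $m:=|K|\geq n/2$ in which $P$ has density at least $c/2$ in case (1), and at least $1-2e^{-n^\beta}$ in case (2).

Identify this cell with $\{\pm1\}^m$, and apply Lemma \ref{l:cubes} to the points of $P$ in it. In case (1), we get a full set $J$ of size $k\geq\gamma_0(c/2)\sqrt{n/2}$. In case (2), the stated $k$ satisfies $k\leq m$ and $k^2/m\leq n^\beta/2$, so for large $n$ we get a full set $J$ of that size.

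Since $P$ is convex, in either case it contains $b'+[0,2u]^J$ for some $b'\in\Z^n$. Choose distinct $y_1,\dots,y_{2u}\in\T$. The polynomial
\[
f:=x^{b'}\prod_{i\in J}\prod_{j=1}^{2u}(x_i-y_j)
\]
has all its exponents in $P$, and $\delta(f)=(1-2u/N)^k\leq(2/3)^k$.
\end{proof}

\section{Proof of the main theorems}\label{sec:proofs}

We first establish the parameters of our polytopes.

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
The choice of $\Delta$ gives
\[
1\leq\Delta\leq N-1,\qquad\Big(\frac{\Delta+1}N\Big)^n\geq1-\frac\epsilon2,\qquad\frac N{N-\Delta}\leq\min\Big\{N,\frac{2n}\epsilon\Big\}.
\]
By Hoeffding's inequality, a uniform point of $\{0,\dots,\Delta\}^I$ violates a given inequality in \eqref{eq:slabs} with probability at most $2e^{-s}$. There are fewer than $2^{Lh}$ inequalities, and $2^{Lh}\cdot2e^{-s}\leq\epsilon/2$. Hence $R(P)\geq(1-\epsilon/2)^2\geq1-\epsilon$.

Let $f\neq0$ have all its exponents in $P$. We regard it as a polynomial in variables indexed by $[L]^h$, which does not change $\delta(f)$. Every point of $P$ satisfies \eqref{eq:slabs}, so $w_W(f)\leq\Delta\sqrt{2s|W|}$ for each product set $W$. Thus
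\[
\frac{\Lambda(f)}\Delta\leq\sqrt{2s}\sum_W\omega(W)\sqrt{|W|}=\sqrt{2s}\,\Big(\sum_{t=1}^L\frac1{\sqrt t}\Big)^h\leq\sqrt{2s}\,(2\sqrt L)^h\leq3^h\sqrt{2sn},
\]
where the last step uses $L\leq2n^{1/h}$. Theorem \ref{thm:widths} gives
\[
\log\frac1{\delta(f)}\leq3^h\sqrt{2sn}\,\log\frac N{N-\Delta},
\]
and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:explicit} with $\epsilon=1/n$ and $h=\lceil\sqrt{\log n}\rceil$. For large $n$, the rate is at least $c$. We have $L\leq2e^{\sqrt{\log n}}$, so each of $3^h$, $s$ and $\log(2n/\epsilon)$ is $e^{O(\sqrt{\log n})}$, with absolute implied constants. This proves (1). Part (2) is Proposition \ref{prop:upper}(1), and the limit follows from (1) and (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high-rate}]
Apply Theorem \ref{thm:explicit} with $\epsilon=e^{-n^\beta}$ and $h=\lceil1/\beta\rceil$. Now $h$ is a constant and $L\leq2n^\beta$, so $s=O(n^\beta)$. Hence $\log(1/d(P))=O(n^{(1+\beta)/2}\log N)$, with an implied constant depending only on $\beta$. Proposition \ref{prop:upper}(2) gives the matching bound.
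\end{proof}

\end{document}
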